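\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\oQ}{\overline Q}\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}\newcommand{\uV}{\underline V}
\DeclareMathOperator{\clip}{clip}

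\title{Kernel Reinforcement Learning at the Bandit Rate:\\ Regret Bounds without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning when Bellman backups lie in a ball of a reproducing kernel Hilbert space. For this model, Yang, Jin, Wang, Wang and Jordan proved the regret bound $\tO(H^2\sqrt{\Gamma(\Gamma+\log N_\infty)T})$. Here $H$ is the horizon, $T$ the number of episodes, $\Gamma$ the maximal information gain, and $N_\infty$ a covering number of the optimistic value functions. Under the same structural assumption, and for every bounded kernel, we give two polynomial-time algorithms. The first has regret $\tO(H^{7/2}\sqrt{\Gamma T})$ for any sequence of initial states fixed in advance. This dependence on $\Gamma$ and $T$ is optimal in the worst case over kernels. The second has regret $\tO(H^2\Gamma\sqrt T)$ even when the initial states are chosen adaptively. Both bounds are polylogarithmic in the number of actions and have no burn-in term. For $d$-dimensional linear Markov decision processes with polynomially many actions, the first lowers the dependence of the regret on the dimension from $d$ to $\sqrt d$.
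\end{abstract}

\section{Introduction}

Kernel methods give a flexible model of nonlinear value functions in reinforcement learning (RL). In the one-step case their statistical cost is well understood: a kernel contextual bandit with finitely many actions and obliviously chosen contexts can be learned with regret $\tO(\sqrt{\Gamma T})$, where $\Gamma$ is the maximal information gain \cite{valko}. For Markov decision processes (MDPs), Yang et al.\ \cite{yang} showed that kernel optimistic value iteration (KOVI) has regret
\begin{equation}\label{eq:kovi}
\tO\bigl(H^2\sqrt{\Gamma\,(\Gamma+\log N_\infty)\,T}\bigr).
\end{equation}
The extra factor has two sources. The regression inputs depend on earlier noise, which costs $\Gamma$. The regression targets are learned from the same data, which costs the log-covering number $\log N_\infty$. When the eigenvalues of the kernel decay polynomially, both quantities grow as powers of $T$, and \eqref{eq:kovi} can be superlinear. Vakili \cite{open} posed the optimal rate as an open problem. It was recently determined for Sobolev kernels \cite{hu}, by an argument that uses their local structure. This leaves the following question.

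\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering For an arbitrary kernel, can a polynomial-time RL algorithm match the bandit rate $\sqrt{\Gamma T}$, up to logarithms and a polynomial in the horizon?}}
\end{center}

We show that it can, provided that the initial states, like the contexts in the bandit result, do not react to the agent. Our algorithm, kernel elimination value iteration (KEVI), distributes the episodes over a short ordered list of datasets. The inputs and targets of each regression are then independent of its own noise. The main difficulty is to explore the whole MDP with so few datasets. We use a multiplicative policy update, and prove that the \emph{geometric mean} of $\lceil H\log|\cA|\rceil$ successive uncertainty value functions satisfies a Bellman inequality for all remaining actions at once. This short list of policies therefore controls the uncertainty of every remaining policy.

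For adaptive initial states, which is the full setting of \cite{yang}, we remove the covering number from \eqref{eq:kovi} at the price of logarithmic factors. The algorithm is a sparsified form of KOVI, which we call SKOVI. Its value functions are determined by $\tO(\Gamma)$ visited states, and a change of measure lets us treat these states as if they had been drawn before learning began. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & KOVI \cite{yang} & SKOVI (Theorem~\ref{thm:skovi}) & KEVI (Theorem~\ref{thm:kevi})\\
initial states & adaptive & adaptive & oblivious\\
\hline
general kernel & $H^2\sqrt{\Gamma(\Gamma+\log N_\infty)T}$ & $H^2\Gamma\sqrt T$ & $H^{7/2}\sqrt{\Gamma T}$\\
rank $\gamma$ & $H^2\sqrt{\gamma^3T}$ & $H^2\gamma\sqrt T$ & $H^{7/2}\sqrt{\gamma T}$\\
eigenvalues $j^{-\gamma}$ & sublinear for large $\gamma$ only & $H^2T^{\frac12+\frac1{\gamma+1}}$ & $H^{7/2}T^{\frac12+\frac1{2\gamma}}$\\
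\hline
\end{tabular}
\caption{Regret bounds up to logarithmic factors, which in the last two columns include $\log|\cA|$. The last row takes $\gamma>1$ and bounded eigenfunctions. Apart from the power of $H$, the last column is optimal in the worst case over kernels (Proposition~\ref{prop:lower}).}
\label{tab}
\end{table}

\noindent\textbf{Related Work.}
For general kernels, Chowdhury and Oliveira \cite{chowdhury} avoid the covering number by assuming that the optimistic value functions themselves have bounded RKHS norm. Version-space methods \cite{golf} do not need to cover bonuses, but they pay for the metric entropy of the function class and are not known to run in polynomial time. Pavlovic et al.\ \cite{pavlovic} obtain sublinear regret in polynomial time under polynomial decay. They work with the weaker preference feedback, and their exponent is $1-(\gamma-1)^2/(2\gamma(\gamma+1))$. For linear MDPs \cite{jin}, the best bounds we know are $\tO(d\sqrt{H^3T})$ plus a polynomial in $d$ and $H$ \cite{voql,he}. The matching lower bound \cite{zhou} uses exponentially many actions. We know of no earlier bound of order $\mathrm{poly}(H,\log|\cA|)\sqrt{dT}$.

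For Mat\'ern kernels, the rate $\sqrt{\Gamma T}$ was announced in \cite{vo}. Maran et al.\ \cite{maran} pointed out a gap in that proof and established a weaker sublinear rate. Hu and Simchi-Levi \cite{hu} then found the minimax exponent for Sobolev kernels on a cube, with adaptive initial states, by a version-space algorithm. They assume transition densities whose sections have bounded RKHS norm. In that model their exponent is smaller than that of $\sqrt{\Gamma T}$, and we do not improve it. Our results address the general statement of \cite{yang}, in which the kernel is arbitrary and densities need not exist.

We borrow several ideas. Splitting data into levels to restore independence is due to Auer \cite{auer}; see also \cite{valko}. Action elimination in MDPs appears in \cite{evendar}, and random assignment of episodes to levels in \cite{lykouris}. Using uncertainty as a reward is standard in reward-free RL \cite{wangrf}, where keeping one transition per episode has also been used \cite{kayal}. Our policy update is modeled on the multiplicative algorithm for optimal design \cite{silvey} and its telescoping analysis \cite{cohen}. Subsampled bonuses appear in \cite{calandriello,wanggen}. The analysis of SKOVI draws on sample compression \cite{lw} and smoothed adversaries \cite{haghtalab}, and Lemma~\ref{lem:dom} is an approximate form of coverability \cite{xie}. The main new steps are Lemmas~\ref{lem:gm} and~\ref{lem:noise}.

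\section{Background}

\subsection{Episodic Markov Decision Processes}

The state space $\cS$ is standard Borel, and the action set $\cA$ has $A\ge2$ elements. Put $\cZ=\cS\times\cA$. At step $h\in[H]$ the transition kernel is $\PP_h$ and the reward is $r_h\colon\cZ\to[0,1]$. Both are unknown. All functions are assumed measurable. For bounded $V\colon\cS\to\mathbb R$ we write
\[
(\PP_hV)(z)=\int V(x')\,\PP_h(\mathrm dx'\mid z),\qquad \TT_hV=r_h+\PP_hV .
\]
A randomized Markov policy $\pi$ has values $Q_h^\pi=\TT_hV^\pi_{h+1}$ and $V_h^\pi(x)=\sum_a\pi_h(a\mid x)Q_h^\pi(x,a)$. The optimal values are $Q_h^\star=\TT_hV_{h+1}^\star$ and $V_h^\star(x)=\max_aQ_h^\star(x,a)$. Every function with step index $H+1$ is zero.

In episode $t$ the agent follows a policy $\pi^t$ from a state $x_1^t$, and observes the pairs $z_h^t=(x_h^t,a_h^t)$ and their rewards. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\bigr].
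\]
The initial states are \emph{oblivious} if the whole sequence is chosen before the interaction. The sequence may depend on the MDP and is not shown to the agent in advance. Fixed and i.i.d.\ initial states are special cases. The initial states are \emph{adaptive} if $x_1^t$ may depend on the first $t-1$ episodes.

\subsection{Reproducing Kernel Hilbert Space}

Let $\cH$ be a separable RKHS on $\cZ$ with kernel $K$ and feature map $\phi$, where $K(z,z)\le1$. Fix $\lambda>0$. A \emph{dataset} $\cD$ is a finite list of records $(z_i,r_i,x_i')$, each consisting of an input, a reward and a next state. Let $K_\cD$ be the Gram matrix of the inputs, and define
\[
\Lambda_\cD=\lambda I+\sum_i\phi(z_i)\otimes\phi(z_i),\qquad
w_\cD(z)=\|\phi(z)\|_{\Lambda_\cD^{-1}},\qquad \bar w_\cD=\min\{1,w_\cD\}.
\]
The \emph{width} $w_\cD$ depends only on the inputs, and does not increase when records are added. With $\alpha_i(z)=\langle\phi(z),\Lambda_\cD^{-1}\phi(z_i)\rangle$, the ridge estimates of $\PP_hV$ and $\TT_hV$ are
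\[
(\widehat\PP_\cD V)(z)=\sum_i\alpha_i(z)V(x_i'),\qquad
(\widehat\TT_\cD V)(z)=\sum_i\alpha_i(z)\,[r_i+V(x_i')].
\]
All of these can be computed from kernel evaluations. Since $\sum_i\phi(z_i)\otimes\phi(z_i)=\Lambda_\cD-\lambda I$, for every $f\in\cH$ we have
\begin{equation}\label{eq:ridge}
\sum_i\alpha_i(z)^2\le w_\cD(z)^2,\qquad
\Bigl|f(z)-\sum_i\alpha_i(z)f(z_i)\Bigr|=\lambda\,|\langle\phi(z),\Lambda_\cD^{-1}f\rangle|\le\sqrt\lambda\,\|f\|_\cH\,w_\cD(z).
\end{equation}
The maximal information gain is $\Gamma_K(T,\lambda)=\sup_{|\cD|\le T}\frac12\log\det(I+K_\cD/\lambda)$, where inputs may repeat. We let $\Gamma$ denote any upper bound on it.

\section{Value Iteration Algorithms}

Both algorithms take as input $T$, $\lambda$, a confidence level $\delta\in(0,1)$, and the norm bound $R\ge1$ of Assumption~\ref{as:closure} below. Throughout,
\[
N=2RAHT(1+1/\lambda)/\delta,\qquad \iota=5\log N,
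\]
and $\clip_{[u,v]}$ denotes projection onto the interval $[u,v]$.

\subsection{The Oblivious Setting}

Set
\[
L=\lceil\log_2(T+1)\rceil,\quad J=\lceil H\log A\rceil,\quad \eta=1/T,\quad
\beta=2R\sqrt\lambda+\sqrt\iota,\quad p_\ell=\frac{2^{\ell-1}}{2^L-1}.
\]
KEVI has $L$ levels, each with $J$ exploration policies. For every $(\ell,j,h)\in[L]\times[J]\times[H]$ it keeps a \emph{navigation} dataset $\cN_h^{\ell,j}$ and an \emph{evaluation} dataset $\cE_h^{\ell,j}$. We write $\cE_h^\ell$ for the concatenation of $\cE_h^{\ell,1},\dots,\cE_h^{\ell,J}$. The objects below are recomputed in every episode, and we usually omit the episode index.

\emph{Exploration.} Level $\ell$ receives nonempty action sets $\cA_h^\ell(x)$, with $\cA_h^1(x)=\cA$. Its first policy $\pi_h^{\ell,1}(\cdot\mid x)$ is uniform on $\cA_h^\ell(x)$. Given $\pi^{\ell,j}$, we estimate the uncertainty that this policy will meet, backward in $h$:
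\begin{equation}\label{eq:U}
\begin{aligned}
U_h^{\ell,j}&=\clip_{[\eta,1]}\Bigl(\widehat\PP_{\cN_h^{\ell,j}}W_{h+1}^{\ell,j}+\beta w_{\cN_h^{\ell,j}}+\beta w_{\cE_h^{\ell,j}}+\eta\Bigr),\\
W_h^{\ell,j}(x)&=\sum_a\pi_h^{\ell,j}(a\mid x)\,U_h^{\ell,j}(x,a).
\end{aligned}
\end{equation}
The next policy reweights each action by its uncertainty:
\begin{equation}\label{eq:mult}
\pi_h^{\ell,j+1}(a\mid x)=\pi_h^{\ell,j}(a\mid x)\,U_h^{\ell,j}(x,a)\big/W_h^{\ell,j}(x).
\end{equation}
These formulas use the inputs of the level-$\ell$ evaluation datasets, but not their next states.

\emph{Elimination.} The evaluation data give upper and lower value estimates:
\begin{equation}\label{eq:Q}
\begin{aligned}
\oQ_h^\ell&=\clip_{[0,H]}\bigl(\widehat\TT_{\cE_h^\ell}\oV_{h+1}^\ell+H(\beta w_{\cE_h^\ell}+\eta)\bigr),&
\oV_h^\ell(x)&=\max_{a\in\cA_h^\ell(x)}\oQ_h^\ell(x,a),\\
\uQ_h^\ell&=\clip_{[0,H]}\bigl(\widehat\TT_{\cE_h^\ell}\uV_{h+1}^\ell-H(\beta w_{\cE_h^\ell}+\eta)\bigr),&
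\uV_h^\ell(x)&=\max_{a\in\cA_h^\ell(x)}\uQ_h^\ell(x,a).
\end{aligned}
\end{equation}
The next level receives the nonempty sets
\begin{equation}\label{eq:elim}
\cA_h^{\ell+1}(x)=\bigl\{a\in\cA_h^\ell(x):\ \oQ_h^\ell(x,a)\ge\min\{\uV_h^\ell(x),\oV_h^\ell(x)\}\bigr\}.
\end{equation}
Let $\hat\pi^\ell$ be greedy for $\uQ^\ell$ within the sets $\cA_h^\ell(x)$, with ties broken in a fixed order.

\begin{algorithm}[ht]
\caption{Kernel Elimination Value Iteration (KEVI)}
\begin{algorithmic}[1]
\STATE Start with all datasets empty.
\FOR{$t=1,\dots,T$}
\FOR{$\ell=1,\dots,L$}
\STATE For $j=1,\dots,J$, compute $U^{\ell,j}$, $W^{\ell,j}$ and $\pi^{\ell,j+1}$ by \eqref{eq:U} and \eqref{eq:mult}.
\STATE Compute $\oQ^\ell$, $\uQ^\ell$ and $\cA^{\ell+1}$ by \eqref{eq:Q} and \eqref{eq:elim}.
\ENDFOR
\STATE Draw an independent label. It names each of $\cN_h^{\ell,j}$ and $\cE_h^{\ell,j}$ with probability $q_\ell=p_\ell/(2JH^2)$, and is blank with the remaining probability $1-1/H$.
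\IF{the label names $\cN_h^{\ell,j}$ or $\cE_h^{\ell,j}$}
\STATE Follow $\pi^{\ell,j}$, and append the single record $(z_h^t,r_h(z_h^t),x_{h+1}^t)$ to that dataset.
\ELSE
\STATE Follow $\hat\pi^L$ and store nothing.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An episode requires $LH(J+2)$ ridge regressions with at most $T$ records each. Given their coefficients, all step-$h$ quantities at one state are obtained in a single pass over $(\ell,j,a)$. They are needed only at stored or visited states. The running time is therefore polynomial in $T$, $H$ and $A$.

\subsection{The Adaptive Setting}

SKOVI runs each regression on all past data, and then expresses the result through a few records. It uses the following standard consequence of leverage-score sampling, proved in Appendix~\ref{app:tech}. Put $m=\lceil160\,\Gamma\log(8T)\rceil+4$.

\begin{lemma}[Sparsification]\label{lem:sparse}
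For a dataset $\cD$ with at most $T$ records, one can find in expected polynomial time a set $\mathcal I$ of at most $m$ indices and integers $n_i\in[T]$ such that $\widetilde\Lambda=\lambda I+\sum_{i\in\mathcal I}n_i\,\phi(z_i)\otimes\phi(z_i)$ satisfies $\frac12\Lambda_\cD\preceq\widetilde\Lambda\preceq\frac32\Lambda_\cD$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Sparse Kernel Optimistic Value Iteration (SKOVI)}
\begin{algorithmic}[1]
\STATE Set $\tilde\beta=5H(R\sqrt\lambda+2\sqrt{m\iota})$.
\FOR{$t=1,\dots,T$}
\FOR{$h=H,\dots,1$}
\STATE Let $\cD_h^t$ hold the step-$h$ records of episodes $s<t$. Obtain $\mathcal I_h^t$ and $\widetilde\Lambda_h^t$ from Lemma~\ref{lem:sparse}.
\STATE Let $\tilde\theta_h^t$ be the orthogonal projection of $\hat\theta_h^t=\widehat\TT_{\cD_h^t}V_{h+1}^t$ onto $\mathrm{span}\{\phi(z_h^s):s\in\mathcal I_h^t\}$.
\STATE Set $Q_h^t(z)=\clip_{[0,H-h+1]}\bigl(\tilde\theta_h^t(z)+\tilde\beta\|\phi(z)\|_{(\widetilde\Lambda_h^t)^{-1}}\bigr)$ and $V_h^t(x)=\max_aQ_h^t(x,a)$.
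\ENDFOR
\STATE Follow the greedy policy for $Q^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Our only structural assumption is that of Yang et al.\ \cite{yang}. The letters $c$ and $C$ denote positive absolute constants.

\begin{assumption}\label{as:closure}
There is a known $R\ge1$ such that $\TT_hV\in\cH$ and $\|\TT_hV\|_\cH\le RH$ for all $h\in[H]$ and all $V\colon\cS\to[0,H]$.
\end{assumption}

If $|V|\le1$, then $H\,\PP_hV=\TT_h(HV^+)-\TT_h(HV^-)$. The assumption therefore implies
\begin{equation}\label{eq:Pnorm}
\|\PP_hV\|_\cH\le2R\,\|V\|_\infty .
\end{equation}

\subsection{Regret of KEVI}

\begin{theorem}\label{thm:kevi}
Suppose that Assumption~\ref{as:closure} holds and the initial states are oblivious. For all $T\ge1$ and $\lambda>0$, with probability at least $1-\delta$, KEVI satisfies
\[
\Reg(T)\le C\,H^{7/2}\,\bigl(R\sqrt\lambda+\sqrt\iota\bigr)\sqrt{T\,(\Gamma+\iota)\log A}.
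\]
\end{theorem}

With $\lambda=R^{-2}$, or with $\lambda=1$ for constant $R$, the bound is $\tO(H^{7/2}\sqrt{\Gamma T})$. A $d$-dimensional linear MDP has $R=\mathcal O(\sqrt d)$ and $\Gamma_K(T,R^{-2})=\mathcal O(d\log(2T))$, so its regret is $\tO(H^{7/2}\sqrt{dT})$ on any state space. This is below $d\sqrt{H^3T}$ once $d$ exceeds $H^4$ by a polylogarithmic factor.

The theorem also covers two common variants of the model.
\begin{itemize}
\item In \cite{open}, the rewards are known but need not lie in $\cH$. Replace $\widehat\TT_\cD V$ by $r_h+\widehat\PP_\cD V$. The proof then needs only \eqref{eq:Pnorm}, which holds when the transition densities with respect to a finite measure have sections of bounded RKHS norm.
\item Suppose $\cA$ is a bounded subset of $\mathbb R^k$ and $\phi(x,a)$ is H\"older in $a$, uniformly in $x$. Since $\|Q_h^\star\|_\cH\le RH$, restricting to a grid with $\log A=\mathcal O(k\log(2RHT))$ loses at most $1/T$ per episode.
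\end{itemize}

The classical bandit lower bound shows that $\sqrt{\Gamma T}$ cannot be improved at any growth rate of $\Gamma$.

\begin{proposition}\label{prop:lower}
For $2\le n\le T$ there is a kernel on $\{0,1\}\times[n]$, of rank $2n$ and with $\Gamma_K(T,1)\le n/4+\log(1+T)$, that has the following property. Every algorithm has expected regret at least $c\sqrt{nT}$ on some MDP with $H=2$ and a fixed initial state that satisfies Assumption~\ref{as:closure} with $R=3$. For $\gamma>1$ and $n=\lceil T^{1/\gamma}\rceil$, this kernel satisfies Assumption~\ref{as:decay}(iii) below, with $\tau=0$ and constants that depend only on $\gamma$.
\end{proposition}

\subsection{Regret of SKOVI}

\begin{theorem}\label{thm:skovi}
Suppose that Assumption~\ref{as:closure} holds, and allow adaptive initial states. For all $T\ge1$ and $\lambda>0$, with probability at least $1-\delta$, SKOVI satisfies
\[
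\Reg(T)\le C\,H^2\,\bigl(R\sqrt\lambda+\iota\sqrt{\Gamma+1}\bigr)\sqrt{T\,(\Gamma+\iota)}.
\]
\end{theorem}

For constant $R$ and $\lambda$, this is \eqref{eq:kovi} with the term $\log N_\infty$ deleted, up to powers of $\iota$. Some gap between our two theorems is to be expected. For linear contextual bandits with $d$ actions and $T\ge d^2$, adaptive contexts raise the minimax regret from about $\sqrt{dT}$ to about $d^{3/4}\sqrt T$ \cite{tjin}.

We now specialize both theorems to the spectral conditions considered in \cite{yang}.

\begin{assumption}[Eigenvalue decay]\label{as:decay}
The kernel has a pointwise expansion $K(z,z')=\sum_j\sigma_j\psi_j(z)\psi_j(z')$ with $\sigma_j\ge0$, and one of the following holds:
(i) $\sigma_j=0$ for $j>\gamma$;
(ii) $\sigma_j\le C_1\exp(-C_2j^\gamma)$;
(iii) $\sigma_j\le C_1j^{-\gamma}$.
In cases (ii) and (iii), $\sup_j\sigma_j^\tau\|\psi_j\|_\infty\le C_\psi$ for some $\tau\in[0,1/2)$. In case (iii), $\tilde\gamma:=\gamma(1-2\tau)>1$.
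\end{assumption}

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:closure} and~\ref{as:decay}, with $R$ constant and $\lambda$ chosen suitably, Theorems~\ref{thm:kevi} and~\ref{thm:skovi} give the following bounds.
\[
\begin{array}{lll}
 & \text{KEVI} & \text{SKOVI}\\
\text{(i)} & \tO(H^{7/2}\sqrt{\gamma T}) & \tO(H^2\gamma\sqrt T)\\
\text{(ii)} & \mathcal O(H^{7/2}\,\iota^{1+1/(2\gamma)}\sqrt{T\log A}) & \mathcal O(H^2\,\iota^{2+1/\gamma}\sqrt T)\\
\text{(iii)} & \tO(H^{7/2}\,T^{1/2+1/(2\tilde\gamma)}) & \tO(H^2\,T^{1/2+1/(\tilde\gamma+1)})
\end{array}
\]
\end{corollary}

Both bounds in case (iii) are sublinear for every $\tilde\gamma>1$. The corresponding bound of \cite{yang} is sublinear only if, among other conditions, $\gamma$ exceeds the input dimension by more than two.

\section{Proofs of the Main Results}

We derive the two theorems from lemmas that are proved in Appendix~\ref{app:lemmas}. The first two lemmas are used in both proofs.

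\begin{lemma}[Domination]\label{lem:dom}
For each $h$ and $\varepsilon\in(0,1)$ there is a measure $\mu_h$ with $\mu_h(\cS)\le4R^2/\varepsilon$ such that $\PP_h(B\mid z)\le\mu_h(B)+\varepsilon$ for all $z\in\cZ$ and all measurable $B\subseteq\cS$.
\end{lemma}

\begin{lemma}[Sum of widths]\label{lem:width}
Let $\cD^t$ be the content before episode $t$ of an initially empty dataset, and let $\varpi^t$ be a policy determined by the past. Suppose that in episode $t$, with conditional probability $q$, the agent follows $\varpi^t$ and appends its step-$h$ record, and that otherwise the dataset is unchanged. Then, with probability at least $1-e^{-\iota}$,
\[
\sum_{t=1}^T\EE_{\varpi^t}\bigl[\bar w_{\cD^t}(z_h)\mid x_1=x_1^t\bigr]\le\sqrt{T(8\Gamma+2\iota)/q}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:kevi}}

Call a state $x$ \emph{regular} at step $h$ of episode $t$ if, for all $a$, $\ell$, $j$ and both $V\in\{\oV_{h+1}^\ell,\uV_{h+1}^\ell\}$, the quantities computed in that episode satisfy
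\begin{equation}\label{eq:regular}
\begin{aligned}
\bigl|(\widehat\PP_{\cN_h^{\ell,j}}W_{h+1}^{\ell,j}-\PP_hW_{h+1}^{\ell,j})(x,a)\bigr|&\le\beta\,w_{\cN_h^{\ell,j}}(x,a),\\
\bigl|(\widehat\TT_{\cE_h^\ell}V-\TT_hV)(x,a)\bigr|&\le H\beta\,w_{\cE_h^\ell}(x,a).
\end{aligned}
\end{equation}
Let $B_h^t$ be the set of states that are not regular, with $B_{H+1}^t=\emptyset$. Because $\beta$ contains no complexity term, these sets need not be empty. However, no action is likely to lead into them.

\begin{lemma}[Accuracy]\label{lem:acc}
With probability at least $1-\delta/4$, we have $x_1^t\notin B_1^t$ and $\sup_z\PP_h(B_{h+1}^t\mid z)\le\eta$ for all $t$ and $h$.
\end{lemma}

The next two lemmas hold deterministically on this event, in every episode and at every level. Put $\rho=e^{1/H}$ and
\[
\Delta_h^\ell(x)=\frac1H\max_{a\in\cA_h^\ell(x)}\bigl|\oQ_h^\ell(x,a)-\uQ_h^\ell(x,a)\bigr|,\qquad
G_h^\ell(x)=\Bigl(\prod_{j=1}^JW_h^{\ell,j}(x)\Bigr)^{1/J}.
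\]
Both functions take values in $[0,1]$.

\begin{lemma}[Elimination]\label{lem:elim}
If $x$ is regular at step $h$, then $V_h^\star(x)-V_h^{\hat\pi^\ell}(x)\le H\Delta_h^\ell(x)$. Moreover, $V_h^\star(x)-Q_h^\star(x,a)\le2H\Delta_h^\ell(x)$ for all $a\in\cA_h^{\ell+1}(x)$.
\end{lemma}

\begin{lemma}[Geometric mean]\label{lem:gm}
If $x$ is regular at step $h$ and $a\in\cA_h^\ell(x)$, then
\begin{equation}\label{eq:gm}
(\PP_hG_{h+1}^\ell)(x,a)\le\rho\,G_h^\ell(x),\qquad \Delta_h^\ell(x)\le5\rho^{H-h+1}G_h^\ell(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:gmupper}
G_1^\ell(x_1^t)\le\frac\beta J\sum_{j=1}^J\sum_{h=1}^H\EE_{\pi^{\ell,j}}\bigl[2\bar w_{\cN_h^{\ell,j}}(z_h)+\bar w_{\cE_h^{\ell,j}}(z_h)\mid x_1=x_1^t\bigr]+2H\eta .
\end{equation}
\end{lemma}

We first bound the loss in one episode. The two lemmas give
\begin{equation}\label{eq:exploit}
V_1^\star(x_1^t)-V_1^{\hat\pi^L}(x_1^t)\le5eH\,G_1^L(x_1^t).
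\end{equation}
Now let $\pi$ be an exploration policy of level $\ell+1$, run from $x_1^t$. It uses only actions in $\cA_h^{\ell+1}(x)\subseteq\cA_h^\ell(x)$. Let $F_h$ be the event that $x_1,\dots,x_h$ are all regular at their steps. The complement of $F_h$ has probability at most $H\eta$. Iterating the first inequality in \eqref{eq:gm} gives $\EE_\pi[\one_{F_h}G_h^\ell(x_h)]\le\rho^{h-1}G_1^\ell(x_1^t)$. The second then gives $\EE_\pi[\one_{F_h}\Delta_h^\ell(x_h)]\le5e\,G_1^\ell(x_1^t)$. By Lemma~\ref{lem:elim},
\begin{equation}\label{eq:explore}
V_1^\star(x_1^t)-V_1^\pi(x_1^t)=\sum_{h=1}^H\EE_\pi\bigl[V_h^\star(x_h)-Q_h^\star(z_h)\bigr]\le10eH^2G_1^\ell(x_1^t)+H^3\eta .
\end{equation}

Next we sum over episodes. Let $g_\ell$ be the sum over $t$ of the value $G_1^\ell(x_1^t)$ computed in episode $t$, and put $M=\beta H^2\sqrt{JT(\Gamma+\iota)}$. Apply Lemma~\ref{lem:width} to each of the $2LJH$ datasets. The total failure probability is at most $\delta/4$. Outside that event, \eqref{eq:gmupper} gives
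\[
g_\ell\le3\beta H\sqrt{T(8\Gamma+2\iota)/q_\ell}+2H\le14M/\sqrt{p_\ell}.
\]
Let $Y_t\in[0,H]$ be the regret of episode $t$, and let $\bar Y_t$ be its conditional mean given the past and $x_1^t$, that is, its average over the label. We bound the loss at level $1$ by $H$, and use \eqref{eq:exploit} and \eqref{eq:explore} otherwise:
\[
\sum_{t=1}^T\bar Y_t\le5eHg_L+\frac1H\Bigl[p_1TH+\sum_{\ell=1}^{L-1}p_{\ell+1}\bigl(10eH^2g_\ell+H^3\bigr)\Bigr]\le CHM.
\]
The last step uses $p_L\ge1/2$, $p_1\le1/T$, $p_{\ell+1}=2p_\ell$ and $\sum_\ell\sqrt{p_\ell}\le4$.

Finally, $\EE e^X\le e^{2\EE X}$ for $X\in[0,1]$, so $\exp(\sum_t(Y_t-2\bar Y_t)/H)$ has mean at most one. By Markov's inequality, $\sum_tY_t\le2\sum_t\bar Y_t+H\iota$ except with probability $e^{-\iota}\le\delta/4$. Since $\iota\le M$ and $J\le3H\log A$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:skovi}}

Write $\Lambda_h^t=\Lambda_{\cD_h^t}$ and $\xi_h^s(V)=V(x_{h+1}^s)-(\PP_hV)(z_h^s)$. The following lemma takes the place of the uniform concentration step of \cite{yang}.

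\begin{lemma}[Concentration by compression]\label{lem:noise}
With probability at least $1-\delta/2$, for all $t$ and $h$,
\[
\Bigl\|\sum_{s<t}\phi(z_h^s)\,\xi_h^s(V_{h+1}^t)\Bigr\|_{(\Lambda_h^t)^{-1}}\le2H\sqrt{m\iota}.
\]
\end{lemma}

Work on this event. Fix $t$ and $h$ and drop them from the notation. Put $\theta=\TT_hV_{h+1}^t$ and $e_0=\tilde\beta/5$. The identity $\hat\theta-\theta=\Lambda^{-1}\bigl(\sum_{s<t}\phi(z_h^s)\xi_h^s(V_{h+1}^t)-\lambda\theta\bigr)$ gives $\|\hat\theta-\theta\|_\Lambda\le e_0$. Hence $\sqrt\lambda\|\hat\theta\|_\cH\le\sqrt\lambda RH+e_0\le2e_0$.

The vector $u=\hat\theta-\tilde\theta$ is orthogonal to the retained features, so
\[
\|u\|_\Lambda^2\le2\|u\|_{\widetilde\Lambda}^2=2\lambda\|u\|_\cH^2\le2\lambda\|\hat\theta\|_\cH^2\le8e_0^2 .
\]
It follows that $\|\tilde\theta-\theta\|_{\widetilde\Lambda}\le\sqrt{3/2}\,(1+\sqrt8)\,e_0\le\tilde\beta$. For every $z$, therefore,
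\[
|\tilde\theta(z)-\theta(z)|\le\tilde\beta\|\phi(z)\|_{\widetilde\Lambda^{-1}}\le\sqrt2\,\tilde\beta\,w_{\cD_h^t}(z).
\]
Since $0\le\theta\le H-h+1$ and $\tilde\beta\ge H$, we obtain
\[
0\le Q_h^t-\TT_hV_{h+1}^t\le3\tilde\beta\,\bar w_{\cD_h^t}.
\]
The left inequality and backward induction give $V_1^t\ge V_1^\star$. Because $\pi^t$ is greedy for $Q^t$, the right inequality gives
\[
V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\le\sum_{h=1}^H\EE_{\pi^t}\bigl[(Q_h^t-\TT_hV_{h+1}^t)(z_h)\bigr]\le3\tilde\beta\sum_{h=1}^H\EE_{\pi^t}\bigl[\bar w_{\cD_h^t}(z_h)\bigr],
\]
where trajectories start at $x_1^t$. Apply Lemma~\ref{lem:width} with $q=1$ for each $h$, at a total failure probability of $He^{-\iota}\le\delta/2$. This yields $\Reg(T)\le3\tilde\beta H\sqrt{T(8\Gamma+2\iota)}$. Since $m\le C(\Gamma+1)\iota$, the theorem follows. \qed

\section{Conclusions}

Under the closure assumption of \cite{yang}, the covering number of the value class can be removed from the regret at only logarithmic cost. With oblivious initial states, a polynomial-time algorithm attains the bandit rate $\sqrt{\Gamma T}$ for every kernel. Three questions remain. We have not determined the optimal power of $H$. With adaptive initial states, a factor $\sqrt\Gamma$ separates our upper and lower bounds. Finally, our optimality statement is a worst case over kernels, and \cite{hu} shows that additional structure can permit faster rates. It would be useful to know which quantity governs the regret for each individual kernel.

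\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.
\bibitem{voql} A. Agarwal, Y. Jin and T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{calandriello} D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. \emph{COLT}, 2019.
\bibitem{chowdhury} S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. arXiv:2011.07881.
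\bibitem{cohen} M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{haghtalab} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{he} J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem{hu} H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem{golf} C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
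\bibitem{jin} C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem{tjin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{kayal} A. Kayal, S. Vakili, L. Toni and A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. \emph{AISTATS}, 2025.
\bibitem{lw} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{lykouris} T. Lykouris, M. Simchowitz, A. Slivkins and W. Sun. Corruption-robust exploration in episodic reinforcement learning. \emph{COLT}, 2021.
\bibitem{maran} D. Maran, A. M. Metelli, M. Papini and M. Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. \emph{NeurIPS}, 2024.
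\bibitem{pavlovic} N. Pavlovic, S. Vakili and Q. Zhao. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.
\bibitem{silvey} S. D. Silvey, D. M. Titterington and B. Torsney. An algorithm for optimal designs on a finite design space. \emph{Comm. Statist. Theory Methods}, 7, 1978.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{open} S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. \emph{COLT}, 2024.
\bibitem{vkp} S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\bibitem{vo} S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. \emph{NeurIPS}, 2023.
\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.
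\bibitem{wangrf} R. Wang, S. S. Du, L. F. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. \emph{NeurIPS}, 2020.
\bibitem{wanggen} R. Wang, R. Salakhutdinov and L. F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.
\bibitem{whitehouse} J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023.
\bibitem{xie} T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{yang} Z. Yang, C. Jin, Z. Wang, M. Wang and M. I. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.
\bibitem{zhou} D. Zhou, Q. Gu and C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
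\end{thebibliography}

\appendix

\section{Proofs of the Corollary and the Lower Bound}

We use the splitting argument of \cite{vkp}. Suppose $K=K'+K''$ is a sum of two kernels, where $K'$ has rank at most $D$. By concavity of $\log\det$,
\[
\log\det(I+K_\cD/\lambda)\le\log\det(I+K'_\cD/\lambda)+\operatorname{tr}(K''_\cD)/\lambda.
\]
Hence
\begin{equation}\label{eq:gain}
\Gamma_K(T,\lambda)\le\frac D2\log(1+T/\lambda)+\frac T{2\lambda}\sup_zK''(z,z).
\end{equation}

\subsection{Proof of Corollary~\ref{cor}}

Let $K'$ consist of the first $D$ terms of the expansion. In case (i), take $D=\gamma$ and $\lambda=1$. In the other cases, $K''(z,z)\le C_\psi^2\sum_{j>D}\sigma_j^{1-2\tau}$.

In case (ii), take $\lambda=1$ and let $D$ be a large constant multiple of $(\log 2T)^{1/\gamma}$. The tail is then at most $1/T$, so $\Gamma=\mathcal O(\iota^{1+1/\gamma})$.

In case (iii), the tail is $\mathcal O(D^{1-\tilde\gamma})$. For $1\le\lambda\le T$, the choice $D=\lceil(T/\lambda)^{1/\tilde\gamma}\rceil$ gives $\Gamma=\tO((T/\lambda)^{1/\tilde\gamma})$. Use $\lambda=1$ for KEVI. For SKOVI, balance $\lambda$ against $\Gamma$ as in \cite{whitehouse}, by taking $\lambda=T^{1/(\tilde\gamma+1)}$.

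Substituting these values in the two theorems gives the stated bounds. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\cS=\{0,1\}$, $\cA=[n]$, $\varepsilon=\sqrt{n/T}$ and
\[
K\bigl((x,a),(x',a')\bigr)=\tfrac12\,\one\{x=x'\}\bigl(1+\varepsilon^2\one\{a=a'\}\bigr).
\]
The bound on $\Gamma_K(T,1)$ is \eqref{eq:gain} with $D=2$. For $a^\star\in[n]$, consider the MDP with initial state $0$ and
\[
r_1=0,\quad r_2(x,a)=x,\quad \PP_1(1\mid x,a)=\tfrac12+\tfrac\varepsilon4\one\{a=a^\star\},\quad \PP_2(0\mid x,a)=1.
\]
A function $f(x,a)=u_x+\varepsilon v_{x,a}$ has $\|f\|_\cH^2\le2(\|u\|_2^2+\|v\|_2^2)$. For $V\colon\cS\to[0,2]$ this gives $\|\TT_1V\|_\cH^2\le17$ and $\|\TT_2V\|_\cH^2\le26$, so $R=3$ is valid.

This MDP is an $n$-armed Bernoulli bandit in which one arm has mean $\frac12+\frac14\sqrt{n/T}$ and the others have mean $\frac12$. For uniformly random $a^\star$ and $2\le n\le T$, every algorithm has expected regret at least $c\sqrt{nT}$ on this family \cite[proof of Theorem~5.1]{acfs}.

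Under the uniform measure on $\cZ$, the kernel has two eigenvalues at most $1/2$ and $2n-2$ eigenvalues equal to $1/(4T)$. The real Fourier basis on each copy of $[n]$ gives eigenfunctions bounded by $2$. If $n=\lceil T^{1/\gamma}\rceil$, then $2n\le4T^{1/\gamma}$, and so $\sigma_j\le4^\gamma j^{-\gamma}$ for all $j$. \qed

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dom}}

Given $z_1,\dots,z_n$, let $\nu_n$ be the smallest measure that dominates every $\PP_h(\cdot\mid z_i)$. Its density with respect to their sum is the maximum of their densities. Thus $\nu_n(\cS)=\sum_i\PP_h(B_i\mid z_i)$ for some partition $B_1,\dots,B_n$ of $\cS$. With independent uniform signs $\epsilon_i$, inequality \eqref{eq:Pnorm} gives
\[
\sum_i\|\PP_h\one_{B_i}\|_\cH^2=\EE\Bigl\|\PP_h\sum_i\epsilon_i\one_{B_i}\Bigr\|_\cH^2\le4R^2 .
\]
Since $\PP_h(B_i\mid z_i)\le\|\PP_h\one_{B_i}\|_\cH$, the Cauchy--Schwarz inequality yields $\nu_n(\cS)\le2R\sqrt n$.

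Now choose the points greedily, starting from $\nu_0=0$. If some $z$ and $B$ satisfy $\PP_h(B\mid z)>\nu_n(B)+\varepsilon$, put $z_{n+1}=z$. Then
\[
\nu_{n+1}(\cS)\ge\nu_n(\cS\setminus B)+\PP_h(B\mid z)>\nu_n(\cS)+\varepsilon.
\]
After $n\ge1$ steps we have $n\varepsilon<2R\sqrt n$. The process therefore stops with $\sqrt n<2R/\varepsilon$, and its last measure has both required properties. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Let $X_t=\bar w_{\cD^t}(z_h^t)^2$ if a record is appended in episode $t$, and $X_t=0$ otherwise. Appending the input $z$ multiplies $\det(I+K_\cD/\lambda)$ by $1+w_\cD(z)^2$. Since $\min\{1,y\}\le2\log(1+y)$, we get $\sum_tX_t\le4\Gamma$.

The conditional mean of $X_t$ is $\bar X_t=q\,\EE_{\varpi^t}[\bar w_{\cD^t}(z_h)^2\mid x_1=x_1^t]$. For $X\in[0,1]$ we have $\EE e^{-X}\le e^{-\EE X/2}$, so $\exp(\sum_t(\bar X_t/2-X_t))$ has mean at most one. Hence $\sum_t\bar X_t\le8\Gamma+2\iota$ with probability at least $1-e^{-\iota}$. The Cauchy--Schwarz inequality completes the proof. \qed

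\subsection{Proof of Lemma~\ref{lem:acc}}

\noindent\textbf{Step I: independence.}
Generate the interaction from independent uniform variables, one for each action draw and one, $\omega_h^s$, for each transition. Thus $x_{h+1}^s$ is a measurable function of $(z_h^s,\omega_h^s)$. Condition on all initial states and all labels. They are independent of these variables, and this is where obliviousness is used.

Fix $\cD=\cN_h^{\ell,j}$ or $\cD=\cE_h^\ell$. Let $\Omega$ consist of the variables $\omega_h^s$ of the episodes $s$ whose record goes to $\cD$. Call a quantity \emph{free} if it is a function of the variables outside $\Omega$. If the policy of an episode is free, then so is the record it stores, except for the next state when the record goes to $\cD$. We claim that, in every episode, the inputs of $\cD$ and the value functions regressed on $\cD$ are free.

Suppose $\cD=\cN_h^{\ell,j}$, and order the indices $(\ell',j')$ lexicographically. The policy $\pi^{\ell',j'}$ is computed from datasets of index strictly below $(\ell',j')$. By induction over episodes, all datasets of index below $(\ell,j)$ are free. Hence $\pi^{\ell,j}$ is always free. So are the inputs of $\cD$ and all other datasets of index $(\ell,j)$. The function $W_{h+1}^{\ell,j}$ is computed from $\pi^{\ell,j}$ and the datasets of index $(\ell,j)$ at steps after $h$, so it is free.

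Suppose $\cD=\cE_h^\ell$. The exploration policies of levels at most $\ell$ use neither the next states in $\cD$ nor any dataset of a higher level. By induction over episodes, these policies are free, and so is everything stored at levels at most $\ell$ other than the next states in $\cD$. The functions $\oV_{h+1}^\ell$ and $\uV_{h+1}^\ell$ are computed from lower levels and from the datasets $\cE_{h'}^\ell$ with $h'>h$, so they are free. This proves the claim.

\medskip\noindent\textbf{Step II: one state.}
Condition also on the variables outside $\Omega$, and fix $t$ and $z$. The weights $\alpha_i(z)$ and the regressed function are now fixed. The next states in $\cD$ are independent, with laws $\PP_h(\cdot\mid z_i)$. For a regressed function $V$ with values in $[0,v]$, Hoeffding's inequality and \eqref{eq:ridge} give
\[
\Bigl|\sum_i\alpha_i(z)\,[V(x_i')-(\PP_hV)(z_i)]\Bigr|\le v\sqrt\iota\,w_\cD(z)
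\]
except with probability $2e^{-\iota}$. Add the bias bound in \eqref{eq:ridge}, using $\|\PP_hW_{h+1}^{\ell,j}\|_\cH\le2R$ or $\|\TT_hV\|_\cH\le RH$. The result is the corresponding inequality in \eqref{eq:regular}. By a union bound, each fixed $x$ belongs to $B_h^t$ with probability at most $p_0=2AL(J+2)e^{-\iota}$.

\medskip\noindent\textbf{Step III: all transitions.}
Take $\mu_h$ from Lemma~\ref{lem:dom} with $\varepsilon=\eta/2$. It is deterministic, and $\mu_h(\cS)\le8R^2T$. By Fubini's theorem and Markov's inequality, $\mu_h(B_{h+1}^t)>\eta/2$ has probability at most $16R^2T^2p_0$. Otherwise $\PP_h(B_{h+1}^t\mid z)\le\eta$ for all $z$. Also, $x_1^t\in B_1^t$ has probability at most $p_0$. Since $L\le T$ and $J+2\le2HA$, the total failure probability is at most
\[
16R^2T^3Hp_0\le64R^2A^2H^2T^4N^{-5}\le\delta/4 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:elim}}

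We show by induction on $\ell$ that $\cA_h^\ell(x)$ contains every maximizer of $Q_h^\star(x,\cdot)$ whenever $x$ is regular at step $h$. This is clear for $\ell=1$. Assuming it for $\ell$, we prove by backward induction on $h$ that, at regular states and for all actions,
\begin{equation}\label{eq:sandwich}
\uQ_h^\ell\le Q_h^{\hat\pi^\ell}\le Q_h^\star\le\oQ_h^\ell,\qquad
\uV_h^\ell\le V_h^{\hat\pi^\ell}\le V_h^\star\le\oV_h^\ell .
\end{equation}
All these functions take values in $[0,H]$, and $B_{h+1}^t$ has probability at most $\eta$ under every transition. The statement for $h+1$ therefore gives
\[
\TT_h\oV_{h+1}^\ell\ge Q_h^\star-H\eta,\qquad \TT_h\uV_{h+1}^\ell\le Q_h^{\hat\pi^\ell}+H\eta .
\]
With \eqref{eq:regular} and \eqref{eq:Q}, this proves the first chain in \eqref{eq:sandwich}. The second follows because $\hat\pi^\ell$ attains the maximum in $\uV_h^\ell$ and $\cA_h^\ell(x)$ contains an optimal action. An optimal action $a$ satisfies $\oQ_h^\ell(x,a)\ge V_h^\star(x)\ge\uV_h^\ell(x)$, so it survives \eqref{eq:elim}. This completes both inductions.

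At every state, $|\oV_h^\ell-\uV_h^\ell|\le H\Delta_h^\ell$. The first assertion of the lemma now follows from \eqref{eq:sandwich}. For regular $x$ and $a\in\cA_h^{\ell+1}(x)$,
\[
Q_h^\star(x,a)\ge\oQ_h^\ell(x,a)-H\Delta_h^\ell(x)\ge\uV_h^\ell(x)-H\Delta_h^\ell(x)\ge V_h^\star(x)-2H\Delta_h^\ell(x),
\]
which is the second assertion. \qed

\subsection{Proof of Lemma~\ref{lem:gm}}

We drop the index $\ell$. Write $\mathrm{GM}(y)=(\prod_jy_j)^{1/J}$, which is concave and nondecreasing on $[0,\infty)^J$. Put $w=w_{\cE_h}$ and $b=\min\{1,\beta w+\eta\}$. Fix a regular state $x$ and an action $a\in\cA_h(x)$, and let $z=(x,a)$.

\medskip\noindent\textbf{Step I: a Bellman inequality.}
The update \eqref{eq:mult} telescopes:
\[
1\ge\pi_h^{J+1}(a\mid x)\ge\frac1A\prod_{j=1}^J\frac{U_h^j(z)}{W_h^j(x)} .
\]
Since $A^{1/J}\le\rho$, it follows that $\mathrm{GM}\bigl((U_h^j(z))_j\bigr)\le\rho\,G_h(x)$. On the other hand, $w_{\cE_h^j}\ge w$, so \eqref{eq:regular} and \eqref{eq:U} give
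\[
U_h^j(z)\ge\min\bigl\{1,\,(\PP_hW_{h+1}^j)(z)+\beta w(z)+\eta\bigr\}\ge b(z)+(1-b(z))\,(\PP_hW_{h+1}^j)(z).
\]
As a vector indexed by $j$, the right side is an average of $(1,\dots,1)$ and the vectors $(W_{h+1}^j(x'))_j$, with weights that do not depend on $j$. Jensen's inequality for $\mathrm{GM}$ yields
\begin{equation}\label{eq:key}
b(z)+(1-b(z))\,(\PP_hG_{h+1})(z)\le\rho\,G_h(x).
\end{equation}
As $G_{h+1}\le1$, the first inequality in \eqref{eq:gm} follows.

\medskip\noindent\textbf{Step II: the confidence widths.}
Let $\Delta_h(z)=|\oQ_h(z)-\uQ_h(z)|/H\le1$. Clipping is $1$-Lipschitz and $|\oV_{h+1}-\uV_{h+1}|\le H\Delta_{h+1}$, so \eqref{eq:regular} gives
\[
\Delta_h(z)\le4\beta w(z)+2\eta+(\PP_h\Delta_{h+1})(z).
\]
Put $k=5\rho^{H-h}\ge5$. Assume inductively that $\Delta_{h+1}\le kG_{h+1}$ at regular states, which is trivial for $h=H$. Then $\PP_h\Delta_{h+1}\le k\,\PP_hG_{h+1}+\eta$. Also $\PP_h\Delta_{h+1}\le1$. If $b(z)<1$, then at $z$ we have
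\begin{align*}
\Delta_h&\le4\beta w+2\eta+b+(1-b)\,\PP_h\Delta_{h+1}\\
&\le5b+k(1-b)\,\PP_hG_{h+1}\le k\,\bigl[b+(1-b)\,\PP_hG_{h+1}\bigr].
\end{align*}
The final bound also holds if $b(z)=1$. By \eqref{eq:key}, $\Delta_h(z)\le k\rho\,G_h(x)$. Maximizing over $a\in\cA_h(x)$ proves the second inequality in \eqref{eq:gm}.

\medskip\noindent\textbf{Step III: the upper bound.}
By \eqref{eq:regular}, and because $U_h^j\le1\le\beta$, every pair $z'=(x',a')$ satisfies
\[
U_h^j(z')\le(\PP_hW_{h+1}^j)(z')+2\beta\bar w_{\cN_h^j}(z')+\beta\bar w_{\cE_h^j}(z')+\eta+\one\{x'\in B_h^t\}.
\]
Take expectations along $\pi^j$ from $x_1^t$ and sum over $h$. The indicators contribute at most $H\eta$. Averaging over $j$ and using $G_1\le\frac1J\sum_jW_1^j$ proves \eqref{eq:gmupper}. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

The sum vanishes for $h=H$, so let $h<H$.

\medskip\noindent\textbf{Step I: bounded likelihood ratios.}
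Take $\mu_h$ from Lemma~\ref{lem:dom} with $\varepsilon=\delta/(8TH)$. Then $0<2\mu_h(\cS)\le N^3$. Since $\cS$ is standard Borel, $\PP_h(\cdot\mid z)$ has a jointly measurable density $f(z,x)$ with respect to $\PP_h(\cdot\mid z)+\mu_h$. Let $X_z=\{x:f(z,x)>2/3\}$.

On $X_z$ we have $1-f\le f/2$, so $\mu_h(X_z)\le\PP_h(X_z\mid z)/2$. Lemma~\ref{lem:dom} then gives $\PP_h(X_z\mid z)\le2\varepsilon$. Off $X_z$ we have $f\le2(1-f)$, so
\begin{equation}\label{eq:lr}
\PP_h(B\setminus X_z\mid z)\le2\mu_h(B)\le N^3\bar\mu_h(B)\qquad\text{for all }B,
\end{equation}
where $\bar\mu_h=\mu_h/\mu_h(\cS)$. Let $\mathcal G$ be the event that no transition, in any episode and at any step $h<H$, lands in its set $X_z$. Then $\Pr(\mathcal G^c)\le2\varepsilon TH=\delta/4$.

\medskip\noindent\textbf{Step II: encoding the value functions.}
Comparing the ridge objective at its minimizer with its value at zero shows that $\|\tilde\theta_{h+1}^t\|_\cH\le\|\hat\theta_{h+1}^t\|_\cH\le H\sqrt{T/\lambda}$. Fix an $(H/\sqrt T)$-net of the ball of this radius in $\mathbb R^m$, with at most $(1+2T/\sqrt\lambda)^m\le N^m$ points.

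A \emph{code} $\kappa$ consists of a set $\mathcal I\subseteq[T]$ of size at most $m$, a pair $(a_s,n_s)\in\cA\times[T]$ for each $s\in\mathcal I$, and a net point $u$. There are at most $(1+AT^2)^mN^m\le N^{3m}$ codes.

Given a code and states $y=(y_s)_{s\in\mathcal I}$, apply the Gram--Schmidt procedure to the vectors $\phi(y_s,a_s)$ in order of $s$. Pad the result with zeros to obtain $e_1,\dots,e_m$. Let $V_{\kappa,y}$ be the step-$(h+1)$ value function that SKOVI would form from
\[
\tilde\theta=\sum_{i=1}^mu_ie_i,\qquad \widetilde\Lambda=\lambda I+\sum_{s\in\mathcal I}n_s\,\phi(y_s,a_s)\otimes\phi(y_s,a_s).
\]
Write $V_\kappa$ for $V_{\kappa,y}$ with $y_s=x_{h+1}^s$. For every $t$, some code with $\mathcal I=\mathcal I_{h+1}^t$ satisfies $\|V_{h+1}^t-V_\kappa\|_\infty\le H/\sqrt T$.

\medskip\noindent\textbf{Step III: change of measure.}
Fix $h$ and a code $\kappa$. Let $F_{h,\kappa}$ be the event that, for some $t\le T$,
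\[
\Bigl\|\sum_{s<t,\ s\notin\mathcal I}\phi(z_h^s)\,\xi_h^s(V_\kappa)\Bigr\|_{(\Lambda_h^t)^{-1}}^2>H^2m\iota .
\]
Let $\Pr'$ be the law of the interaction in which, for $s\in\mathcal I$, the state $x_{h+1}^s$ is drawn from $\bar\mu_h$. The agent, the rule that picks initial states, and all other transitions are unchanged. Integrate over the history in time order, and apply \eqref{eq:lr} at the at most $m$ modified transitions. This gives
\[
\Pr(F_{h,\kappa}\cap\mathcal G)\le N^{3m}\,{\Pr}'(F_{h,\kappa}).
\]

Under $\Pr'$ the modified states can be drawn at time zero, and shown to the agent and the environment only when they occur. Include them in the initial $\sigma$-field. Then $V_\kappa$ is measurable at time zero. For $s\notin\mathcal I$, conditionally on everything up to and including $z_h^s$, the variable $\xi_h^s(V_\kappa)$ has mean zero and lies in an interval of length $H$. It is therefore $(H/2)$-sub-Gaussian.

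Apply Lemma~\ref{lem:selfnorm} with failure probability $N^{-7m}$, taking the noise to be zero for $s\in\mathcal I$. Since $\Gamma\le m$, the resulting bound is $\frac{H^2}4(2\Gamma+14m\log N)\le H^2m\iota$. Hence $\Pr'(F_{h,\kappa})\le N^{-7m}$. A union bound over $h$ and $\kappa$ gives
\[
\Pr\Bigl(\bigcup_{h,\kappa}F_{h,\kappa}\Bigr)\le\delta/4+HN^{3m}N^{3m}N^{-7m}\le\delta/2 .
\]

\medskip\noindent\textbf{Step IV: the remaining terms.}
For any real vector $v$ we have $\|\sum_{s<t}\phi(z_h^s)v_s\|_{(\Lambda_h^t)^{-1}}\le\|v\|_2$. The terms with $s\in\mathcal I$ therefore contribute at most $H\sqrt m$. Replacing $V_\kappa$ by $V_{h+1}^t$ contributes at most $2H$. Outside the events $F_{h,\kappa}$, the norm in the lemma is thus at most $H(\sqrt{m\iota}+\sqrt m+2)\le2H\sqrt{m\iota}$, because $m\ge4$ and $\iota\ge4$. \qed

\section{Technical Lemmas}\label{app:tech}

We use two published concentration inequalities.

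\begin{lemma}[Self-normalized bound \cite{abbasi,whitehouse}]\label{lem:selfnorm}
Let $(\mathcal F_s)$ be a filtration. Suppose $z_s$ is $\mathcal F_{s-1}$-measurable, and $\xi_s$ is $\mathcal F_s$-measurable with $\EE[e^{u\xi_s}\mid\mathcal F_{s-1}]\le e^{u^2\sigma^2/2}$ for all real $u$. Let $\cD_n$ have inputs $z_1,\dots,z_n$. For any $\lambda>0$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $n$,
\[
\Bigl\|\sum_{s\le n}\phi(z_s)\xi_s\Bigr\|_{\Lambda_{\cD_n}^{-1}}^2\le\sigma^2\bigl[\log\det(I+K_{\cD_n}/\lambda)+2\log(1/\delta')\bigr].
\]
\end{lemma}

\begin{lemma}[Matrix Bernstein \cite{tropp}]\label{lem:bernstein}
Let $X_i$ be independent, centered, symmetric $k\times k$ matrices with $\|X_i\|\le b$ and $\|\sum_i\EE X_i^2\|\le v$. Then $\Pr(\|\sum_iX_i\|\ge u)\le2k\exp\bigl(-\frac{u^2/2}{v+bu/3}\bigr)$ for all $u>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
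Both operators equal $\lambda I$ on the orthogonal complement of the features. We may therefore work in their span, which has dimension at most $T$. Put $v_i=\Lambda_\cD^{-1/2}\phi(z_i)$. Then $\sum_iv_iv_i^\top\preceq I$. Since $y/(1+y)\le\log(1+y)$, we also have $\sum_i\|v_i\|^2\le2\Gamma$.

Let $k_0=10\log(8T)$ and $n_i=\min\{T,\max\{1,\lfloor1/(k_0\|v_i\|^2)\rfloor\}\}$. Put each $i$ in $\mathcal I$ independently with probability $1/n_i$. The matrix $X_i=(n_i\one\{i\in\mathcal I\}-1)v_iv_i^\top$ vanishes if $n_i=1$. Otherwise $n_i\|v_i\|^2\le1/k_0$. So Lemma~\ref{lem:bernstein} applies with $b=v=1/k_0$ and gives
\[
\Pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge\tfrac12\Bigr)\le2Te^{-3k_0/28}\le\tfrac14 .
\]
Outside this event, $\frac12\Lambda_\cD\preceq\widetilde\Lambda\preceq\frac32\Lambda_\cD$.

Also, $\EE|\mathcal I|\le\sum_i(2k_0\|v_i\|^2+1/T)\le4k_0\Gamma+1\le m/4$, so $|\mathcal I|\le m$ with probability at least $3/4$. Both conditions can be checked from the Gram matrix in polynomial time. Repeating the draw until they hold takes at most two attempts in expectation.
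\end{proof}

\end{document}
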